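# Correlations of polylogarithmic order reconstruct words below the square-root barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

For all sufficiently large $n$, a binary word of length $n$ is determined by its subsequence counts for patterns of length $\lceil n^{1/2-c}\rceil$ in which at most $\lceil(\log n)^{72}\rceil$ letters are specified and the others are wildcards. Here $c=10^{-13}$. With one specified letter, no exponent below $1/2$ is possible. The theorem puts the reconstruction threshold for weak decks of polylogarithmic order, and hence for ordinary decks, polynomially below $\sqrt n$. It also gives worst-case trace reconstruction from $\exp(O(n^{1/2-c}\log n))$ samples at every known inverse-polynomial retention probability, using only these low-order statistics and unrestricted computation. All logarithms are natural.

## 1 Introduction

A *pattern* is a word over $\{0,1,\star\}$, and its *order* is the number of letters other than $\star$. Its *count* in a binary word $x$ is the number of subsequences of $x$ that match it, where $\star$ matches either bit. The $(k,t)$-*deck* of $x$ lists the counts of all patterns of length $k$ and order at most $t$. The case $t=k$ is the ordinary $k$-deck.

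**Theorem 1.1 (Reconstruction at polylogarithmic order).** *Let $c=10^{-13}$. For all sufficiently large $n$, distinct words in $\{0,1\}^n$ have distinct $(k,t)$-decks, where*
$$k=\lceil n^{1/2-c}\rceil,\qquad t=\lceil(\log n)^{72}\rceil .$$
*In particular, they have distinct $k$-decks.*

A *trace* of $x$ keeps each bit independently with probability $\alpha$. Pattern counts can be estimated from traces however small $\alpha$ is.

**Theorem 1.2 (Traces at any retention probability).** *For $n,k,t$ as in Theorem 1.1 and every known $\alpha\in(0,1]$, each $x\in\{0,1\}^n$ can be recovered with probability at least $2/3$ from $\lceil(n/\alpha)^{3k}\rceil$ independent traces. The estimator uses only the average $(k,t)$-deck of the traces. Its computation is unrestricted.*

The constants have not been optimized. The results do not show that the deck threshold is subpolynomial, and they give no improvement at a fixed retention probability.

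### 1.1 History and earlier results

The deck problem goes back to Kalashnik [9] and was developed by Manvel et al. [12]. Scott [16] showed that $k=O(\sqrt{n\log n})$ suffices. Krasikov and Roditty [10] obtained $O(\sqrt n)$ from the polynomial estimates of Borwein, Erdélyi, and Kós [3]. Both arguments use only order one. A pigeonhole count shows that order one requires $k=\Omega(\sqrt{n/\log n})$.

Dudík and Schulman [7] proved that even the full deck requires $k=\exp(\Omega(\sqrt{\log n}))$. Their construction passes through patterns of bounded order. Angal et al. [1] study the resulting *weak deck* problem and construct shorter words with equal $(k,t)$-decks. They record $O(\sqrt n)$ as the best known upper bound, even for $t=k$.

The starting point for this paper is the superpolynomial lower bound for trace reconstruction in [13]. There, nested Prouhet patterns in periodic backgrounds make the statistics of two words cancel approximately. We ask how far exact cancellation can extend once a few nonlinear statistics are allowed.

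Quasipolynomial upper bounds at fixed retention are due to Burudgunte, Valiant, and Wang [4]. The refinement in [14] uses $\exp(O(\alpha^{-1}(\log n)^3(\log\log n)^6))$ traces, which exceeds $\exp(\sqrt n)$ when $\alpha\le n^{-1/2}$. Near $\alpha=n^{-1/2}$, mean-based algorithms need $\exp(n^{1/2+o(1)})$ traces [6]. Theorem 1.2 improves on both bounds there.

### 1.2 Mechanism and plan of the proof

We read both words with a finite automaton. It records the position modulo a prime $p$ slightly below $\sqrt n$, followed by a bounded number of layers of parity counters. Equal weak decks force the two words to use every transition equally often. The clock $p$ costs pattern length but no order, and each parity layer multiplies the order by $O(\log n)$.

For a random $p$, a typical transition is shared only by passages of the words that are nearly copies of each other. They may differ in the lengths of their periodic runs, or may meet the same runs in reverse order. There are few such passages. Chebyshev polynomials, applied to position and to the number of laps made in a run, then isolate one passage.

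Several ingredients have earlier sources. Prime residues appear in [16], and together with aperiodic windows in the work of Robson [15] and Chase [5]. The congruences in Section 3 are a form of modulus amplification [2]. Iterated covers are used by Malestein and Putman [11] to detect words deep in the lower central series. The Wronskian in Lemma 2.1 is a classical device; see [17].

Section 2 fixes the scales and states the structural proposition. Section 3 converts decks into transition counts. Sections 4–6 prove the proposition, and Section 7 deduces both theorems.

### 1.3 Moments and test polynomials

Put $K=\lfloor n^{1/2-10^{-12}/9}\rfloor$, so that $K+t\le k$. Suppose, for a contradiction, that $x\ne y$ have the same $(k,t)$-deck. The count of a pattern weights the positions of its specified letters by a product of binomial coefficients in the gaps. These products span the polynomials of the corresponding degree [1, Lemma 2.1]. Hence
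$$\sum_{\substack{i_1<\dots<i_\ell\\ x_{i_1}\cdots x_{i_\ell}=u}}P(i_1,\dots,i_\ell)=\sum_{\substack{i_1<\dots<i_\ell\\ y_{i_1}\cdots y_{i_\ell}=u}}P(i_1,\dots,i_\ell)\tag{1.1}$$
whenever $|u|=\ell\le t$ and $\deg P\le K$.

Split each sum at a fixed position and induct on $\ell$. This shows that (1.1) survives deleting a common prefix and appending a common suffix. We may therefore assume $x_1\ne y_1$.

We use two standard facts.

* The Fine–Wilf theorem [8]: a word of length at least $\pi+\pi'$ with periods $\pi,\pi'$ has period $\gcd(\pi,\pi')$.
* For $0<a<b$ and $E\ge1$, a rescaled Chebyshev polynomial of degree $O(E\sqrt{b/a})$ equals $1$ at $0$, has modulus at most $e^{-E}$ on $[a,b]$, and has modulus at most $1$ on $[0,b]$. Its roots lie in $[a,b]$.

Throughout, $n$ is sufficiently large and implied constants are absolute. Immaterial roundings are omitted.

## 2 The scales and the structural proposition

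Set
$$N=n^{10^{-12}},\quad B=n^{10^{-4}},\quad \Gamma=B^{1/4},\quad \lambda=n^{0.499},\quad \sigma_0=40000,$$
$$W_\sigma=nN^{-2\sigma},\qquad F=\sqrt n\,N^{-\sigma_0-1},\qquad \Pi=4n/F .$$
Note that $N^{100\sigma_0}=o(\Gamma)$ and $\Gamma^{\sigma_0}=n$.

A bi-infinite word of least period $\pi\le\Pi$, taken up to shift, is *popular* if one of its factors of length $3\Pi$ occurs more than $F$ times in $x$ and $y$ together. In one word, occurrences of that factor are at least $\pi$ apart. By Fine–Wilf, occurrences belonging to different popular words are more than $\Pi$ apart. Thus
$$\sum_{\text{popular words}}\pi\le 2n/F\le\Pi.\tag{2.1}$$

Cut $x$ and $y$ into *cells* of length $\Pi$. The *window* of a cell consists of the cell and its two neighbors. A cell is *dull* if its window has the full length $3\Pi$ and either has a period at most $\lambda$ or is a factor of a popular word. Other cells are *lively*.

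A full window that occurs more than $F$ times has two occurrences within distance $\Pi$, and is therefore dull. So a full lively window occurs at most $F$ times.

Consecutive dull windows belong to the same periodic word. The union of the windows of a maximal sequence of dull cells is a *dull stretch*. Let $\omega(T)$ be the number of lively cells of $x$ and $y$ that start by position $T$.

**Lemma 2.1 (Many lively cells).** *We have $\omega(W_{\sigma_0})>n^{0.05}$.*

*Proof.* Suppose not, and put $m=n^{0.05}$. By (1.1), the polynomial $\sum_i(x_i-y_i)z^{i-1}$ vanishes to order at least $K$ at $1$. Multiply it by $1-z^\pi$ for the period $\pi$ of each dull stretch meeting $[1,W_{\sigma_0}]$, and call the product $f$.

Below degree $W_{\sigma_0}$, the terms of $f$ lie in $m'=O(m)$ disjoint intervals of length at most $\ell=O(m\Pi)$. Write these blocks as $f_a=z^{T_a}F_a(z)$, where $F_a(0)\ne0$ and $0=T_1<\dots<T_{m'}$. Put $\theta=z\,d/dz$, $g_1=f$, and $g_a=f_a$ for $a\ge2$. Define
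$$Q=z^{-T_2-\dots-T_{m'}}\det(\theta^{\,b}g_a)_{0\le b<m',\ 1\le a\le m'}.$$

This is an integer polynomial of degree at most $2n$ with coefficients of size $\exp(O(m^2\log n))$. It vanishes to order at least $K-m'$ at $1$. Its constant term is a Vandermonde determinant times $\prod_aF_a(0)$, so it is nonzero. Subtracting the other columns from the first shows that $Q$ has no term of degree in $(m'\ell,W_{\sigma_0})$.

A Chebyshev polynomial of degree $d=O(m^3\sqrt\Pi\log n)$ makes the terms of degree $1,\dots,m'\ell$ negligible, and has size $n^{O(d)}$ on $[0,2n]$. A second one, of degree $O(dN^{\sigma_0}\log n)$, suppresses $[W_{\sigma_0},2n]$. Their product has degree less than $n^{0.41}<K-m'$ and pairs nontrivially with the coefficients of $Q$. This contradicts the order of vanishing. ∎

Let $\sigma\ge0$ be least with $\omega(W_\sigma)\le\Gamma\,\omega(W_{\sigma+1})$. Then $\sigma<\sigma_0$. Put
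$$W'=W_\sigma,\qquad W=W_{\sigma+1},\qquad q=\sqrt{W'/N},\qquad \omega=\omega(W').$$
Thus $W=q^2/N$ and $\Pi/q\le N^{3\sigma_0}$. Moreover,
$$\omega(W)\ge\omega/\Gamma,\qquad \omega>n^{0.05},\qquad \omega=O\big(n/(\Pi\Gamma)\big)\ \text{ if }\sigma\ge1.\tag{2.2}$$

For a prime $p\in[q,2q]$, let $\mathcal N_0$ be the kernel of the map from the free group on the two letters to $\mathbb Z/p$ that sends both letters to $1$. Let $\mathcal N_{j+1}$ be generated by the squares in $\mathcal N_j$. Write $G_j$ both for the quotient by $\mathcal N_j$ and for its directed Cayley graph. Since $\mathcal N_j/\mathcal N_{j+1}=H_1(G_j;\mathbb F_2)$, we have the *parity rule*:

> Two walks from one vertex of $G_{j+1}$ have the same endpoint exactly when their projections use each edge of $G_j$ equally often modulo $2$.

The words $x$ and $y$ trace walks from the identity. Put $J=70$ and $H=\lceil N^4\rceil$.

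**Proposition 2.2 (Few passages).** *For some prime $p\in[q,2q]$ there are edges $e_1,\dots,e_H$ of $G_J$, positive integers $\Lambda_1,\dots,\Lambda_H\le n$, and at most $N^2$ disjoint intervals of $x$ and $y$, called passages, with the following properties. Each passage is designated forward or backward.*

1. *Every traversal of an $e_h$ by position $W'$ lies in a passage. Within a passage, the positions at which $e_h$ is traversed form a possibly empty progression of difference $\Lambda_h$. These progressions appear in increasing order of $h$ in a forward passage, and in decreasing order in a backward passage.*
2. *For each $h$ there is a position at most $2W$ at which $x$ traverses $e_h$ and $y$ does not. This may require exchanging the names of $x$ and $y$.*
3. *For each $h$ and $m\ge1$, only $O(1)$ passages traverse $e_h$ exactly $m$ times, and $O(1+N(\log n)^3/m)$ traverse it at least $m$ times.*
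4. *If $\sigma\ge1$, there are $O(1)$ passages.*

## 3 From decks to transition counts

Put $R_0=N^{\sigma+0.38}$ and $D=N^{\sigma+0.37}$. Fix primes $p\in[q,2q]$ and $r\le R_0$. The *record* at position $i$ consists of:

* the edge of $G_J$ traversed at $i$;
* the residue of $i$ modulo $r$;
* for each pair (edge, residue), the parity of the number of earlier positions carrying that pair.

**Lemma 3.1 (Exact lifting).** *Every record occurs equally often in $x$ and $y$.*

*Proof.* Let $\varrho$ be a prime. The $\varrho$-th finite difference of a $\varrho$-periodic integer function is divisible by $\varrho$. In Newton's expansion of $1[s\equiv g\bmod\varrho]$, the coefficient of $\binom sb$ is therefore divisible by $\varrho^{\lfloor b/\varrho\rfloor}$. Consequently:

> $(*)$ Modulo $\varrho^{E}$, a product of $m$ such indicators in nonnegative integer variables $s_a$ is an integer combination of products $\prod_a\binom{s_a}{b_a}$ with $\sum_ab_a\le\varrho(E+m)$.

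*The clocks.* Put $E_2=\lceil(t+1)\log_2n\rceil$ and $k_1=r(E_2+t)$. In (1.1), let $P$ be a product of binomial coefficients of total degree at most $k_1$, and prescribe every $i_a$ modulo $p$. Both restricted sums lie in $[0,n^{t+k_1}]$.

Apply $(*)$ with $\varrho=p$ and $E=3(t+k_1)$. The resulting degree is $O(prt\log n)\le K$. Hence the two sums are congruent modulo $p^E>n^{t+k_1}$, and so are equal.

Now apply $(*)$ with $\varrho=r$ and $E=E_2$. It follows that, after each letter is labeled by its position modulo $pr$, the two words have equal subsequence counts up to length $t$.

*One parity layer.* Suppose two words of length $n$, over any alphabet, have equal subsequence counts up to length $s$. Label each letter by the parity vector of the letters before it.

On a finite set $V$ of binary vectors, every integer function is an integer combination of products of at most $\log_2|V|$ coordinate indicators. To see this, split $V$ by a nonconstant coordinate and represent the function on the larger part by induction. Then correct it on the smaller part, using one extra indicator.

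Here $|V|\le2n$. Prescribing the labels at $d$ positions thus involves products of $O(d\log n)$ parity indicators. Apply $(*)$ with $\varrho=2$ and $E=O(d\log n)$ such that $2^E>n^d$. Each resulting term, summed over the $d$ positions, counts $O(d\log n)$ positions subject to order and letter constraints. It is therefore an integer combination of subsequence counts of at most that length. The labeled words have equal counts up to length $s/(C\log n)$.

Apply this step $J+1$ times, which is possible because $t\ge(C\log n)^{71}$. By the parity rule, the label after $j$ steps determines the edge of $G_j$. The final label determines the record. ∎

**Lemma 3.2 (From residues to moments).** *Let $\nu$ be an integer function on $[-n,n]^2\cap\mathbb Z^2$ with $\|\nu\|_1\le2n$, and let $1\le\Lambda\le n$ be an integer. Suppose that $\nu$ sums to zero on every class modulo $r$, for every prime $r\le R_0$ not dividing $2\Lambda$. Then $\nu$ annihilates all polynomials of degree at most $D$.*

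*Proof.* A monomial moment has size at most $2n^{D+1}$. It is divisible by the product of these primes, which is $\exp(\Omega(R_0))$ and hence larger. ∎

## 4 Runs, cycles, and regular segments

This section is deterministic. Fix a prime $p\in[q,2q]$.

### 4.1 Periodic cycles

Suppose that distinct words $v,w$ of length $\ell$ are equal in $G_1$. Then $z^p-1$ divides the nonzero polynomial $\sum_i(v_i-w_i)z^{i-1}$ over $\mathbb F_2$. The quotients $(z^p-1)/(z-1)$ for different odd primes are coprime. Thus
$$v=w\text{ in }G_1\text{ for at most }\ell/(q-1)\text{ primes }p\in[q,2q],\text{ and for none if }\ell<q.\tag{4.1}$$

Let $u$ be a primitive word with $|u|\le\lambda$, and let $j\ge1$. Reading $uuu\cdots$ from a vertex of $G_j$ traces a *periodic cycle*.

**Lemma 4.1 (Cycles).** *A periodic cycle is simple. Its length is a multiple of $|u|p$, is at most $2^j|u|p$, and doubles from level $j$ to level $j+1$. A directed path of length at most $q/2$ with both ends on the cycle lies in the cycle. Two periodic cycles that share $2\lambda$ consecutive edges coincide.*

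*Proof.* Suppose the periodic walk reads the rotations $u_1,u_2$ of $u$ from two of its vertices, and a word $w$ leads from the first vertex to the second. Then
$$u_1w=wu_2\quad\text{in }G_1,\tag{4.2}$$
since this holds when $w$ is read along the cycle.

If $|w|\le q/2$, then (4.1) makes (4.2) an equality of words. So $w$ is a prefix of $u_1u_1\cdots$. Taking $w$ empty proves simplicity.

The order of $u$ in $G_0$ is $p$. It at most doubles at each level, and it does double once the cycle is simple, by the parity rule. The last assertion follows from Fine–Wilf. ∎

### 4.2 Segments and their models

A *run* is a maximal interval of length at least $10\lambda$ having a period at most $\lambda$. Distinct runs overlap in fewer than $2\lambda$ positions. If a run $R$ overlaps its neighbors in $o_-$ and $o_+$ positions, its *size* is
$$s(R)=2|R|-o_--o_+ .$$
A size is *common* if at least $n^{1/4}$ runs of $x$ and $y$ have it, and *rare* otherwise. We apply the same words to runs.

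A *unit* is a run, of weight $1$, or a letter outside all runs, of weight $1/\lambda$. A *segment* is a sequence of consecutive units. It spells a factor whose length is at least $\lambda$ times its weight.

Put $\Delta=10B\lambda$. All congruences below are modulo $p$ unless another modulus is stated. A run $R$ is *exceptional* if one of the following holds.

* **(E1)** $|R|\ge q/2$, and $|R|$ is within $\Delta$ of a multiple of $p$.
* **(E2)** For some common size $s'$, either $s(R)\equiv-s'$, or $s(R)\equiv s'$ and $s(R)\ne s'$.
* **(E3)** $R$ is rare, and a run of the same size in $x$ or $y$ starts at a different but congruent position.

A segment is *regular* if it is a single unit, or if it has no exceptional run and satisfies the following conditions.

* **(R1)** Distinct runs in a subsegment of weight at most $B$ lie on distinct periodic cycles of $G_1$.
* **(R2)** If $s,s'$ are sizes of runs other than its first and last units, then $s\not\equiv-s'$, and $s\equiv s'$ implies $s=s'$.
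* **(R3)** For $w\ge200$, no subsegment of weight at most $w^4$ contains two subsegments of weight at least $w$ that spell the same word and start at distinct congruent positions.

Subsegments of regular segments are regular.

The *model* $\Sigma_j(A)$ of a regular segment $A$ is obtained from the directed path spelling $A$ by winding each run around its own copy of its level-$j$ cycle. Each cycle has an entry vertex and an exit vertex. In a segment with more than one unit, (E1) ensures that the *forward arc* from entry to exit has at least $10\lambda$ edges, and that the complementary arc has at least $\Delta$ edges.

The model is therefore a chain of cycles. Consecutive cycles share their overlap, or are joined by a directed path that we call a *bridge*. By maximality of runs, no vertex has two outgoing edges, or two incoming edges, with the same letter.

The model maps to $G_j$, starting at the vertex reached by the prefix before $A$. We call $A$ *embedded at level $j$* if this map is injective. Two segments *touch* in $G_j$ if the images of their models share a vertex.

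### 4.3 Two contacts force an alignment

Let $I$ be a subsegment of $A$. Another segment $A'$ *follows* $I$ at level $j$ if it has an interior subsegment $I'$ of one of two kinds.

* *Forward.* The units of $I$ and $I'$ correspond in order and have the same images in $G_j$. Corresponding runs have the same entries, exits, and overlaps.
* *Backward.* The segment $I$ consists of runs. The runs of $I'$ lie on the same cycles, with the same overlaps, in reverse order. The entry of each is the entry of the cycle that follows it in $A$.

For corresponding runs $R,R'$ of least period $\pi$, this gives
$$\begin{aligned}&\text{forward:}&|R'|&\equiv|R|\pmod{\pi p},& s(R')&\equiv s(R);\\ &\text{backward:}&|R'|&\equiv o_-+o_+-|R|\pmod{\pi p},& s(R')&\equiv-s(R).\end{aligned}\tag{4.3}$$
The start of $R'$ is congruent to that of $R$ in the forward case, and to that of the next run of $A$ in the backward case. A forward follower with the same run lengths spells the same word as $I$.

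**Lemma 4.2 (Alignment).** *Let $A,A'$ be regular and embedded at level $j$. Suppose that, in $G_{j+1}$, the segment $A'$ touches units of $A$ on both sides of $I$, each separated from $I$ by weight at least $200$. Then $A'$ follows $I$ at level $j$.*

*Proof.* Join the two contact vertices by a walk in each model. By the parity rule, the two projections to $G_j$ have the same set of edges of odd multiplicity. That set contains a simple path $\gamma$ between the projected vertices, and $\gamma$ lies in both level-$j$ images.

First we describe the simple directed paths in a model. Away from its first and last cycles, such a path does one of two things.

* It moves forward along the chain, using forward arcs and bridges.
* It moves backward along a part of the chain without bridges. On each cycle it uses the complementary arc and the two overlaps.

In either case, away from the ends, the runs of its label are exactly its portions on the cycles. Indeed, these portions have length at least $10\lambda$, and their periods cannot be extended. Any other run would overlap each portion in fewer than $2\lambda$ letters. It would then lie within $2\lambda$ of a bridge and be a run of the original word, which is impossible.

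In $\Sigma_j(A)$, the path $\gamma$ crosses each intermediate cycle by its forward arc or by its complementary arc. In the second case $\gamma$ contains $\Delta$ consecutive edges of that cycle. These form a periodic directed path in $\Sigma_j(A')$. Since a bridge contains no run, some cycle of $A'$ contains $2\lambda$ consecutive edges of this path. By Lemma 4.1 the two cycles coincide.

It follows that the image of $A'$ contains the forward path of $\Sigma_j(A)$ through $I$ and through a margin of weight $190$ on each side. Apply the preceding description to this path in both models. The two possibilities in $\Sigma_j(A')$ are the two kinds of following. ∎

### 4.4 Regular segments are embedded

**Lemma 4.3 (Embedding).** *Every regular segment is embedded at every level $j\ge68$.*

*Proof.* First suppose that the weight is at most $B$, and let $j\ge2$. Suppose two distinct vertices of the model have the same image. Join them by a shortest undirected path. It meets each cycle in one arc of at most half the cycle, and such an arc repeats no edge of $G_{j-1}$. The whole path uses each edge of $G_{j-1}$ an even number of times.

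If an arc contains $\Delta$ consecutive edges, other parts of the path must cover all of them. The bridges cover at most $B\lambda$. By (R1) and Lemma 4.1, each other cycle covers fewer than $2\lambda$. This is impossible, since $3B\lambda<\Delta$.

So every arc is shorter than $\Delta$. The path then has length less than $q/2$ and contains no whole complementary arc. Its label is a nonempty reduced word $u^{-1}vw^{-1}$, with $u,v,w$ positive. Triviality in $G_1$ and (4.1) give $v=uw$ as words, a contradiction.

Now assume that regular segments of weight at most $v\ge B$ are embedded at all levels at least $j_0$. We prove the same for weight at most $v^{4/3}$ and levels $j\ge j_0+2$.

Take a minimal subsegment whose model has two distinct vertices with the same image in $G_j$. Its weight exceeds $v$. Cut it into at most $2v^{1/3}$ segments of weight at most $v$, the first of which, $A_1$, has weight at least $v-1$. The two vertices give a closed walk in $G_j$ made of one walk in each of these models.

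In $A_1$ choose at least $v^{1/2}/4$ units, separated from each other and from the ends by weight $v^{1/2}$. Since $A_1$ is embedded at level $j-1$, the odd edges of its projected walk contain a path through every chosen unit. Each of these edges must also be used by another segment.

Some other segment therefore touches two chosen units in $G_{j-1}$. By Lemma 4.2, it follows a subsegment of $A_1$ of weight at least $v^{1/3}$. By (R2) and (4.3), it follows forward and with equal run lengths. This contradicts (R3).

Since $(4/3)^{33}>10^4$, thirty-three repetitions reach weight $n$. The resulting level is $2+2\cdot33=68$. ∎

## 5 A random prime: pieces and stations

Choose $p$ uniformly among the primes in $[q,2q]$. A nonzero integer of size $O(n)$ has at most two prime divisors in this range. It is therefore divisible by $p$ with probability $O((\log n)/q)$. Put
$$L=n^{0.97},\qquad w_*=100\Pi/\lambda\le n^{0.00101}.$$

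### 5.1 Cutting into regular pieces

**Lemma 5.1 (Regularity is typical).** *Fix a segment of length at most $2L$ that meets $O(B)$ lively cells, or that belongs to a popular word. It satisfies (R1)–(R3) except with probability $n^{-0.01}$.*

*Proof.* Call a position *deep* if it lies in a dull stretch of least period greater than $\lambda$, at distance at least $3\Pi w_*^4$ from the ends of that stretch and of the segment. A popular word is treated as a single stretch.

Such a stretch has weight at least $1$ per two periods. So a subsegment of weight at most $w_*^4$ that contains a deep position stays inside the stretch. The units whose starts are not deep have total weight $O(Bw_*^5)$. A configuration near a deep position can be translated by periods until that position is no longer deep.

For (R1), it thus suffices to consider $O(B^2w_*^5)$ pairs of runs. If a pair shares a cycle, then (4.2) holds for the factor $w$ between their starts. Its two sides are different words, since otherwise the runs would coincide. By (4.1), each pair excludes $O(L/q)$ primes.

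For (R2), there are $O(Bw_*^5)$ sizes, and each pair of sizes excludes $O(1)$ primes.

Suppose (R3) fails through two copies at distance $d$. In the middle third, by weight, of the first copy, choose a position $z$ that ends a run or lies outside all runs. The factor of length $20\lambda$ centered at $z$ has no period at most $\lambda$. The factor of length $60\lambda$ centered there recurs at $z+d$.

Suppose both $z$ and $z+d$ are deep. If $w\le w_*$, they lie in one stretch. If $w>w_*$, the copies extend more than $2\Pi$ on each side, so the two stretches have the same periodic word. In both cases we can translate the two positions together by periods until one is not deep.

Thus $\pm d$ is a shift between two occurrences of such a factor, one of them centered at a position that is not deep. These centers are covered by $O(Bw_*^5)$ intervals of length $\lambda$. For centers in one interval, distinct shifts differ by more than $\lambda$, because the middle factor has no period at most $\lambda$. This leaves $O(Bw_*^5L/\lambda)$ values of $d$.

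Altogether, fewer than $n^{0.48}$ primes are excluded. ∎

**Lemma 5.2 (Pieces).** *With probability $1-o(1)$, the units of $x$ and $y$ that start by position $W'$ can be partitioned into $P=O(\omega/B)$ regular segments, called pieces.*

*Proof.* Start with a fixed partition into single runs and segments of length at most $L$ that meet $O(B)$ lively cells. By (2.2), $O(\omega/B+n/L)=O(\omega/B)$ parts suffice.

By (2.1), at most $w_*$ popular words have least period greater than $\lambda$. By Lemma 5.1, with probability $1-o(1)$ all their segments of length at most $L$ satisfy (R1)–(R3).

If a part fails one of these conditions, keep as separate segments the interiors of its dull stretches of period greater than $\lambda$. Cut the remainder into single runs and blocks of at most $\lambda$ letters. This creates $O(Bw_*)$ parts. By Lemma 5.1, the expected total increase is $o(\omega/B)$.

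It remains to make each exceptional run a separate piece. Call a run *inner* if it lies in a dull stretch of least period $\pi>\lambda$, at distance at least $\Pi$ from its ends. Its length is at most $\pi+\lambda$, and its size is determined by its $11\lambda$-neighborhood. That neighborhood occurs in every factor of length $3\Pi$ of the popular word. So inner runs are common.

By (2.1), inner runs have $O(w_*)$ different pairs of length and size. Of these, $O(\Pi/q)$ have length at least $q/2$.

Every other run starts within $O(\Pi)$ of a lively cell. There are $O(\omega w_*)$ such runs starting by $W'$, and $O(\omega\Pi/q)$ of them have length at least $q/2$.

For a fixed run, (E1) has probability $O(\Delta(\log n)/q)\le n^{-0.0008}$. There are at most $n^{0.251}$ common sizes, so (E2) and (E3) each have probability at most $n^{-0.24}$. With probability $1-o(1)$, therefore, no inner run is exceptional and $o(\omega/B)$ other runs are. ∎

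### 5.2 Stations and their followers

Exchange the names if necessary so that $x$ has at least half of the lively cells starting by $W$. Select every $10^4$-th of these, omitting incomplete windows. The units meeting a selected window form a *station*.

A full lively window contains an endpoint of a run or consists of letters outside runs. Consecutive stations are therefore separated by weight at least $200$. By (2.2), there are $\Omega(\omega/\Gamma)$ stations.

In each station $I$, designate a rare run if there is one, otherwise any run, and otherwise a letter. Let $\tau_I\le2W$ be the position of that letter, or the $(2\lambda+1)$-st position of that run. These choices do not depend on $p$.

Let $M_m$ be the number of rare runs of length at least $mq$ that start by $W'$. Call $I$ *good* if the following conditions hold.

* **(G1)** The prefixes of $x$ and $y$ of length $\tau_I$ differ in $G_1$.
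* **(G2)** Its window has no occurrence in $x$ or $y$ at a different but congruent position.
* **(G3)** If a run is designated, then for every $m=1,2,4,\dots$, at most $4+M_m(\log n)^3/q$ of the runs counted by $M_m$ have a start congruent to that of the designated run or of the next run.

Since $x_1\ne y_1$, (4.1) shows that (G1) fails with probability $O((\log n)/N)$. Condition (G2) fails with probability $O(F(\log n)/q)=o(1)$. By Markov's inequality and a union bound over $m$, (G3) fails with probability $O(1/\log n)$.

Fix a prime $p$ for which the conclusion of Lemma 5.2 holds and at least half of the stations are good. Discard the at most $P$ stations that are not contained in one piece. A *follower* of a station is its own piece, counted as forward, or a piece that follows it at level $J-2$.

**Lemma 5.3 (Few followers).** *A good station has at most $N^2$ followers, and $O(1)$ followers if $\sigma\ge1$. If a run is designated, the corresponding run has a prescribed length in $O(1)$ followers. For $m\ge1$, it has length at least $mq$ in $O(1+N(\log n)^3/m)$ followers.*

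*Proof.* If the station has no run, every follower spells the same word at a congruent position. By (G2), there are at most two.

Otherwise let $R$ be the designated run, and let $R'$ correspond to it in a follower. None of the runs involved is exceptional, because their pieces have more than one unit.

If $R'$ is common, then (E2) and (4.3) show that the follower is forward and that $R$ is common. By the choice of $R$, all runs of the station are common. By (E2) again, all corresponding lengths agree. Condition (G2) leaves at most two such followers.

In all other followers $R'$ is rare. For each direction, its start lies in one class modulo $p$ and its length lies in one class modulo $\pi p$. By (E3), a given direction and length occur at most once in each word. Thus $O(1)$ followers have $|R'|<q$. The remaining ones are bounded by (G3), with $M_m=O(1+Nq/m)$.

If $\sigma\ge1$, recall that rare runs are not inner. By (2.2),
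$$M_1=O(\omega\Pi/q)=O\big(n/(q\Gamma)\big)=o\big(q/(\log n)^3\big).$$
So there are $O(1)$ followers in all. ∎

## 6 Contacts between pieces

Within each piece, group consecutive good stations into *bundles* of $H$, discarding the remainder. Since $HP=o(\omega/\Gamma)$, there are $\Omega(\omega/(\Gamma H))$ bundles.

Let $\beta$ be a bundle and let $\beta^+$ be the next bundle in the same piece. Call $\beta$ *exposed on the right* if some other piece touches a station of $\beta$ in $G_J$ but touches no station of $\beta^+$ in $G_{J-1}$. Define exposure on the left symmetrically.

**Lemma 6.1 (Few exposed bundles).** *There are $O(PHN^2)$ exposed bundles.*

*Proof.* Take a set $\mathcal E$ of bundles exposed on the right, no two of them consecutive. Fix a witnessing piece for each.

Put $\vartheta=1/(8HN^2)$. Independently color each piece red with probability $\vartheta$, blue with probability $\vartheta$, and otherwise leave it uncolored. For $\beta\in\mathcal E$, join its piece to its witness if:

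* its piece is red and its witness is blue;
* no other follower of a station of $\beta^+$ is colored.

By Lemma 5.3, this has probability at least $\vartheta^2/2$. The expected number of colored pieces is $2\vartheta P$.

If $|\mathcal E|>12P/\vartheta$, some outcome is a bipartite multigraph with more than three times as many edges as vertices. It has a subgraph of minimum degree at least three, and hence a cycle of length $O(\log n)$.

Let $A$ be a red piece on this cycle. Let $\beta$ be the earlier of the two bundles that give its edges on the cycle. Then $\beta^+$ lies strictly between these two bundles. The contact vertices give a closed walk in $G_J$, consisting of one walk in the model of each piece on the cycle.

The piece $A$ is embedded at level $J-1$. So the odd edges of its projected walk contain a path through every station of $\beta^+$. By the parity rule, each of these $H$ stations is touched in $G_{J-1}$ by another piece on the cycle.

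One such piece touches three of them. By Lemma 4.2, it follows the middle one. It is colored, and it is not the witness of $\beta$, since the witness touches none of these stations. This contradicts the rule for drawing edges.

Hence $|\mathcal E|\le12P/\vartheta$. Exposure on the left is handled in the same way. ∎

*Proof of Proposition 2.2.* We have $PHN^2=o(\omega/(\Gamma H))$. So some bundle has a neighbor on each side in its piece and is exposed on neither side. Let its stations be $I_1,\dots,I_H$, and let $I$ be the segment that spans them.

Any other piece touching one of these stations in $G_J$ touches both neighboring bundles in $G_{J-1}$. By Lemma 4.2, it follows $I$. Take as passages $I$ itself and the corresponding subsegments of these pieces. They are interior to distinct pieces, and so are disjoint. Lemma 5.3 bounds their number and gives property 4.

Let $e_h$ be the edge of $G_J$ that $x$ traverses at position $\tau_{I_h}$. Condition (G1) gives property 2.

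The projection of $e_h$ to $G_{J-2}$ belongs to the designated unit and to no overlap. Every piece is embedded at that level. A follower can therefore traverse $e_h$ only in its corresponding unit.

If that unit is a letter, put $\Lambda_h=1$. If it is a run of least period $\pi$, let $\Lambda_h\le2^J\pi p\le n$ be the length of its cycle in $G_J$. Since that cycle is simple, property 1 follows.

A run that traverses $e_h$ exactly $m$ times has length between $(m-1)\Lambda_h$ and $(m+1)\Lambda_h$. By (4.3), only $O(1)$ lengths in this range are possible. Lemma 5.3 now gives property 3. ∎

## 7 Isolating a passage

### 7.1 The case $\sigma\ge1$

Let $\nu(i)$ be the indicator that $x$ traverses $e_1$ at position $i$, minus the same indicator for $y$. By Lemmas 3.1 and 3.2, $\nu$ annihilates polynomials of degree at most $D$. So does
$$\nu'(i)=\nu(i)-\nu(i-\Lambda_1).$$

The function $\nu'$ is bounded by $2$ and supported in $[1,2n]$. By Proposition 2.2, it has $O(1)$ nonzero values up to $W'$, and the first is at a position $\tau\le2W$.

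Cancel the other values up to $W'$ with linear factors. Multiply by a Chebyshev polynomial that equals $1$ at $\tau$ and is at most $n^{-C}$ on $[W',2n]$, for a sufficiently large constant $C$. The product pairs nontrivially with $\nu'$. Its degree is
$$O\big(\sqrt{n/W'}\,\log n\big)=O(N^\sigma\log n)<D,$$
a contradiction.

### 7.2 The case $\sigma=0$

Now $W'=n$, so the passages contain every traversal of every $e_h$. In a passage with $m$ traversals of $e_h$, give them the *lap indices* $0,\dots,m-1$ if the passage is forward, and $-m,\dots,-1$ if it is backward.

The next lemma reads these indices from parities. This is what keeps the order of the statistics polylogarithmic.

**Lemma 7.1 (Reading the lap index).** *There is an $h$ with the following property. For every prime $r\le R_0$ not dividing $2\Lambda_h$, the record at a traversal of $e_h$ determines its lap index modulo $r$, by the same rule in $x$ and $y$.*

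*Proof.* For a passage $S$, let $v_{S,h}\in\mathbb F_2^r$ list the parities of its numbers of traversals of $e_h$ in the residue classes modulo $r$. Let $V_h$ be the matrix with these rows.

There are at most $N^2$ rows. So for all but $N^2$ values of $h$, the columns of $V_h$ lie in the span of the columns of $V_{h+1},\dots,V_H$. Since $R_0N^2<H$, one $h$ works for all primes $r\le R_0$. For each $r$ there is then a linear map $\mathcal L$ with
$$v_{S,h}+\mathcal L(v_{S,h+1},\dots,v_{S,H})=0\qquad\text{for every passage }S.$$

At a traversal of $e_h$ at position $i$, evaluate the left side on the parities stored in the record. Completed passages contribute zero.

In a forward passage, the result is the parity vector of its earlier traversals of $e_h$. In a backward passage, the edges $e_{h+1},\dots,e_H$ have already been completed. The result is then the parity vector of the current and remaining traversals of $e_h$.

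Write $\delta_b$ for the basis vector of the residue $b$. If the lap index is $m$, the result is
$$\sum_{a=1}^{m}\delta_{i-a\Lambda_h}\quad(m\ge0),\qquad\qquad \sum_{a=m+1}^{0}\delta_{i-a\Lambda_h}\quad(m<0).$$
Since $r\nmid2\Lambda_h$, this function of $m\in\mathbb Z$ has period $2r$ and is injective on one period. Together with $i\bmod r$, it determines $m\bmod r$. ∎

*Proof of Theorem 1.1.* Only the case $\sigma=0$ remains. Take $h$ from Lemma 7.1 and write $\Lambda=\Lambda_h$. Let $\nu(i,m)$ be the number of traversals of $e_h$ at position $i$ with lap index $m$ in $x$, minus that number in $y$.

By Lemmas 3.1, 7.1, and 3.2, $\nu$ annihilates polynomials of degree at most $D=N^{0.37}$. So does
$$\nu'(i,m)=\nu(i-\Lambda,m-1)-\nu(i,m).$$

Consider a passage with $m\ge1$ traversals, the first at position $\tau$. Its contribution to $\nu'$ is
$$\delta_{(\tau+m\Lambda,\,m)}-\delta_{(\tau,\,0)}\quad\text{if forward},\qquad \delta_{(\tau+m\Lambda,\,0)}-\delta_{(\tau,\,-m)}\quad\text{if backward}.$$
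The point off the horizontal axis determines the whole progression. By property 2 of Proposition 2.2, these points do not all cancel.

Choose a point of the support of $\nu'$ whose second coordinate has the largest modulus $m_*\ge1$. After a reflection, assume that this coordinate is $m_*$.

Suppose first that $m_*\le N^{2/3}$. By property 3, the support has $O(1)$ other points at height $m_*$. Cancel them with linear factors. Multiply by a Chebyshev polynomial in $m$ that equals $1$ at $m_*$ and is at most $n^{-C}$ on $[-m_*,m_*-1]$. The total degree is $O(N^{1/3}\log n)$.

Suppose instead that $m_*>N^{2/3}$. By property 3, the support has $O(N^{1/3}(\log n)^3)$ other points at height at least $m_*/2$. Cancel each with a factor that is linear in one coordinate, is a nonzero integer at the chosen point, and is $O(n)$ on the support. Multiply by
$$\Big(\frac{m+m_*}{2m_*}\Big)^{d},\qquad d=\lceil CN^{1/3}(\log n)^4\rceil .$$
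This factor equals $1$ at height $m_*$ and is at most $(3/4)^d$ at the remaining points.

In both cases, for a sufficiently large constant $C$, the chosen point dominates the pairing with $\nu'$. The degree is less than $D$, which is a contradiction. Hence no two distinct words have the same $(k,t)$-deck. ∎

### 7.3 Reconstruction from traces

*Proof of Theorem 1.2.* The count of a pattern of length $k$ in a trace lies in $[0,n^k]$. Its mean is $\alpha^k$ times its count in $x$.

With $M=\lceil(n/\alpha)^{3k}\rceil$ traces, Hoeffding's inequality bounds the probability that the empirical mean is off by $\alpha^k/2$ or more by
$$2\exp\!\big(-M\alpha^{2k}/(2n^{2k})\big)\le2\exp(-n^k/2).$$
There are at most $3^k$ patterns. With probability at least $2/3$, dividing the empirical means by $\alpha^k$ and rounding recovers the $(k,t)$-deck exactly. By Theorem 1.1, this determines $x$. ∎
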